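\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\mc}{\mathrm{maxcut}}

\title{Median Consensus Embedding Is Hard to Locate for Three Planar Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median consensus embedding (MCE) of Tomo and Yoneoka is the geometric median of several embeddings of the same $n$ points, under the Frobenius distance between normalized distance matrices.
When the population median is unique, the exact MCE converges to it at an exponential rate.
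We show that efficient algorithms cannot share this guarantee in the worst case.
In every fixed dimension $p\ge2$, computing the MCE is NP-hard for three inputs, whereas it is trivial for two.
Moreover, for any fixed $\varepsilon>0$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm always achieves an expected distance to the MCE of at most $1-\varepsilon$ times that of a randomly chosen input.
The factor $1$ is optimal.
We also construct distributions with a unique median for which $n^{2\varepsilon}$ runs make the exact MCE accurate.
Under the same complexity assumption, no polynomial-time estimator using polynomially many runs improves on a single run by the factor $1-\varepsilon$ on all of them.
\end{abstract}

\section{Introduction}

Randomized methods of dimensionality reduction, such as $t$-SNE and UMAP, can draw a different picture each time they are run.
A natural remedy is to run the method repeatedly and merge the results.
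\citet{tomo} proposed to merge them by a geometric median in the space of embeddings, the median consensus embedding (MCE).
For independent runs whose distribution has a unique median $y^*$, their Theorem~3.1 bounds the probability that the MCE of $m$ runs is far from $y^*$ by a quantity exponentially small in $m$.

That theorem concerns an exact minimizer over a nonconvex set.
It leaves open how much of the gain survives when the consensus has to be computed in polynomial time.
The natural benchmark is the error of a single run, which is also the baseline in the experiments of \citet{tomo}.
One might hope that an efficient method could at least halve this error when given enough runs.

We show that, under a standard complexity assumption, no fixed fraction of the error can be removed in the worst case.
The following results hold in each fixed dimension $p\ge2$ and for each fixed $\varepsilon\in(0,1)$.
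\begin{enumerate}
\item The MCE of three embeddings is NP-hard to compute, even for integer coordinates bounded by the number of points. Three is the smallest possible number of inputs for such a result.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm is always closer to the MCE, in expectation and by the factor $1-\varepsilon$, than a randomly chosen input. This persists when the error of a random input is at least a constant fraction, depending on $p$ and $\varepsilon$, of the diameter of the embedding space. For deterministic algorithms the factor rises to $\sqrt5/2-\varepsilon$, unless $\mathrm P=\mathrm{NP}$.
\item The obstruction is computational. It occurs on a family of distributions that satisfy the assumptions of \citet{tomo} and for which the exact MCE removes all but an $\varepsilon$ fraction of the error with probability at least $1-6\exp(-mn^{-\varepsilon})$.
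\end{enumerate}

Section~\ref{sec:prelim} fixes notation and reviews earlier work.
Section~\ref{sec:main} states the lower bounds, Section~\ref{sec:construction} builds the hard instances, and Section~\ref{sec:discussion} discusses their scope.
The proofs are in the appendices.

\section{Preliminaries and Related Works}
\label{sec:prelim}

We begin with the problem, and then compare it with known results on scaling and on medians.

\subsection{Problem Setup}

A \emph{configuration} is a matrix $z\in\R^{n\times p}$ whose rows are not all equal, and $X(z)$ is the matrix of Euclidean distances between its rows.
All norms are Euclidean or Frobenius.
For nonzero vectors $x,x'$ and configurations $z,z'$, put
\[
D(x,x'):=\left\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\right\|\le\frac{2\|x-x'\|}{\|x\|},
\qquad
d(z,z'):=D\bigl(X(z),X(z')\bigr)\le\sqrt2 .
\]
Identifying configurations at distance zero gives the compact space of \emph{embeddings}.
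The Frobenius metric of \citet{tomo} is exactly $\sqrt2\,n\,d$, because a centered configuration with unit mean square has $\|X(z)\|=\sqrt2\,n$.
This factor changes neither the medians nor any ratio of distances.

For a probability measure $\mu$ on embeddings, let
\[
F_\mu(z):=\int d(z,y)\,d\mu(y),\qquad R(\mu):=\min_z F_\mu(z),
\]
and let $\Med(\mu)$ be the set of minimizers, called \emph{medians}.
Thus $R(\mu)$ is both the optimal value and the expected distance from a single run to any fixed median.
An MCE of $y_1,\dots,y_m$ is a median of their empirical measure.
For $m\le2$, each input is an MCE by the triangle inequality.

For the uniform measure on a triple $y_1,y_2,y_3$ we write simply $F$, $R$ and $\Med$.
Let $\mathcal I_{p,c}$ be the class of triples in $\mathbb Z^{n\times p}$, with $n$ arbitrary, whose coordinates lie in $[-n,n]$ and for which $R\ge c$.
Algorithms output rational configurations.

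\subsection{Consensus Embedding and Multidimensional Scaling}

Other consensus methods also combine distance matrices and apply a form of multidimensional scaling (MDS) \citep{viswanath,an}.
On the line, MDS is NP-hard for the least squares objective \citep{cayton} and for the Kamada--Kawai objective \citep{demaine}.
\citet{anderson} give an additive approximation scheme for least squares MDS in fixed dimension.

These hardness proofs write a formula directly into a dissimilarity matrix or a graph metric.
That freedom is absent here: the input consists of only three matrices, each realized exactly in the target dimension.
We do borrow from these proofs the use of heavy anchors that leave a point two possible positions.
We know of no earlier hardness result for the MCE, for any number of inputs.

\subsection{Lower Bounds for Medians}

The Kemeny median of rankings is NP-hard for four inputs \citep{dwork} and for three \citep{peters,madarasi}, and the Ulam median is NP-hard for four \citep{habib}.
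We represent an edge by an object that lies inside one endpoint in the first input and inside the other endpoint in the second.
The same layout appears in the ranking reduction of \citet{madarasi}, although the mechanism that turns it into a cut problem is different here.
For continuous quotient spaces, \citet{mixon} prove NP-hardness of the Fr\'echet mean of vectors up to sign, with the dimension part of the input.

\citet{hundrieser} give information-theoretic lower bounds for Fr\'echet means near distributions with several means.
Such bounds apply to all estimators, whereas on our distributions the exact MCE performs well.
The hardness of finding a point close to a solution was studied by \citet{feige}.
Our last step, which solves satisfiability by repeatedly discarding one formula from a short list, is a classical argument on selective and membership comparable sets \citep{selman,ogihara}.

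\section{Main Results}
\label{sec:main}

We first treat three given embeddings, and then independent random runs.

\subsection{Three Given Embeddings}

\begin{theorem}[Hardness for three inputs]
\label{thm:three}
Fix $p\ge2$ and $\varepsilon\in(0,1)$. There is $c=c(p,\varepsilon)>0$ with the following properties.
\begin{itemize}
\item[(i)] It is NP-hard to approximate $R$ within $n^{-\varepsilon}$ on $\mathcal I_{p,c}$.
\item[(ii)] If a randomized polynomial-time algorithm returns, for every triple in $\mathcal I_{p,c}$, a configuration $Z$ with
\[
\E\, d(Z,\Med)\le(1-\varepsilon)R,
\]
then $\mathrm{NP}=\mathrm{RP}$.
\item[(iii)] If a deterministic polynomial-time algorithm returns, for every triple in $\mathcal I_{p,c}$, a configuration $z$ with $d(z,\Med)\le(\sqrt5/2-\varepsilon)R$, then $\mathrm P=\mathrm{NP}$.
\end{itemize}
\end{theorem}

The algorithm is charged only for its distance to the nearest median, so the bounds do not come from ties between medians.

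\begin{remark}
Part (ii) is sharp, since a uniformly chosen input has expected distance exactly $R$ from every median.
For comparison with (iii), suppose that $d(y_1,y_2)$ is the longest side of the input triangle.
Ptolemy's inequality gives $d(\hat y,y_3)\le d(\hat y,y_1)+d(\hat y,y_2)$, so $y_3$ is within $3R/2$ of every median $\hat y$.
\end{remark}

\subsection{Independent Random Runs}

The consistency theorem of \citet{tomo} assumes a unique median and a finite moment generating function.
The second assumption always holds, as $d$ is bounded.

\begin{theorem}[Gap between exact and efficient consensus]
\label{thm:gap}
Fix $p\ge2$ and $\varepsilon\in(0,1)$. There are $c>0$ and a family $\mathcal M$ of distributions on embeddings in dimension $p$, with $n$ unbounded, such that every $\mu\in\mathcal M$ has at most four atoms, a unique median $y^*$, and $R(\mu)\ge c$, and the following hold.
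\begin{itemize}
\item[(i)] For every $\mu\in\mathcal M$ and $m\ge1$, any exact MCE $\hat y$ of $m$ independent runs satisfies
\[
\Pr\bigl(d(\hat y,y^*)>\varepsilon R(\mu)\bigr)\le 6\exp(-mn^{-\varepsilon}).
\]
\item[(ii)] Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized polynomial-time estimator $Z$, using a number of independent runs polynomial in $n$, such that $\E\,d(Z,y^*)\le(1-\varepsilon)R(\mu)$ for every $\mu\in\mathcal M$.
\end{itemize}
\end{theorem}

Each $\mu\in\mathcal M$ puts mass at least $1-2^{-n}$ on three integer configurations.
The estimator in (ii) may behave arbitrarily if it draws the remaining atom, so no model of real computation is needed.

\begin{remark}
These results are compatible with the polynomial cost of Algorithm~1 of \citet{tomo}.
Its Weiszfeld iteration runs in the convex hull of the input matrices, and can leave the set of distance matrices of embeddings.
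For example, take the three ways of splitting four points into two coincident pairs.
The iteration returns a matrix with equal positive off-diagonal entries, which no planar configuration realizes.
Theorem~\ref{thm:three} shows that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient final step can recover the MCE in general.
\end{remark}

\section{Instance Construction}
\label{sec:construction}

Most of the points form a fixed \emph{core}, which produces three tied candidates for the median, one close to each input.
The remaining points are remote \emph{satellites}, which lie on a single ray in each input.
In candidate $l$, certain pairs of satellites have the same distance from the core.
Each such pair splits sideways in one of two orientations, and these orientations interact as a cut in a graph $G_l$.
The maximum cuts then break the tie between the candidates.

\subsection{The Core}

Let $e_1$ and $e$ be the first and last basis vectors of $\R^p$.
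Choose $p$ \emph{anchors} in $e^\perp$, with algebraic coordinates and mean zero, whose covariance $S_0$ has $p-1$ distinct positive eigenvalues.
A suitable linear image of a regular simplex will do.
Add three \emph{flaps}
\[
P_1=80e_1+39e,\qquad P_2=-80e_1+39e,\qquad P_3=21e .
\]
Their mutual distances are $160,82,82$.
Reflecting one member of a pair in $e^\perp$ changes these to $178,100,100$, an increase of $18$ in every case.
Call this set of $p+3$ labeled points $Y_0$, and let $Y_k$ be obtained from it by reflecting $P_k$.

Give each flap mass $\kappa$ and each anchor mass $(1-3\kappa)/p$.
Denote these masses by $\pi_b$, and averages with respect to them by $\E_\pi$.
We call $U\in(\R^p)^{p+3}$ \emph{centered} if $\E_\pi U=0$.
For such a tuple $U$, centered or not, and a vector $\rho$, define
\[
\xi(U,\rho):=\Bigl(\bigl(\sqrt{\pi_b\pi_{b'}}\,\|U_b-U_{b'}\|\bigr)_{b<b'},\ \rho\Bigr).
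\]
The vector $\rho$ will stand for the radii of the satellites.
For now $\rho\in\R^5$, and we consider only pairs $(U,\rho)$ with $\xi(U,\rho)\ne0$.
Two pairs are \emph{similar} if they differ by an isometry applied to $U$ and a common positive rescaling.

Let $\rho_0=(1,2,3,4)\in\R^4\subset\R^5$, and let $f_1,f_2,f_3$ be an algebraic orthonormal basis of its orthogonal complement in $\R^4$.
For $t\in\R^3$, set
\[
\rho_k(t):=\rho_0+\kappa t_kf_k,\qquad
\xi_k(t):=\xi(Y_k,\rho_k(t)),\qquad
F_0(U,\rho;t):=\frac13\sum_{k=1}^3D\bigl(\xi(U,\rho),\xi_k(t)\bigr).
\]

\begin{lemma}[Three tied candidates]
\label{lem:core}
For every $\eta>0$, there are a rational $\kappa\in(0,1/3)$, an algebraic $t^*\in\R^3$, constants $R_0,c_0>0$, and algebraic pairs $(U^l,\rho^l)$, $l=1,2,3$, with $U^l$ centered, such that the following hold. Write $\xi_k=\xi_k(t^*)$ and $\xi^l=\xi(U^l,\rho^l)$.
\begin{itemize}
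\item[(i)] $F_0(U^l,\rho^l;t^*)=R_0$ for each $l$. Every pair is similar to a pair $(U,\rho)$ with $U$ centered that satisfies, for some $l$,
\[
F_0(U,\rho;t^*)\ge R_0+c_0\|(U,\rho)-(U^l,\rho^l)\|^2 .
\]
\item[(ii)] All $D(\xi^l,\xi_k)$ are positive, and $D(\xi^l,\xi_l)\le\eta R_0$. Every pair satisfies
\[
\Bigl(\frac13\sum_kD(\xi(U,\rho),\xi_k)^2\Bigr)^{1/2}\ge\Bigl(\frac{\sqrt5}2-\eta\Bigr)R_0 .
\]
\item[(iii)] The matrix $J=(\partial_{t_k}F_0(U^l,\rho^l;t^*))_{l,k}$ is invertible. The vectors $\rho_k(t^*)$ are linearly independent and lie within $1/10$ of $\rho_0$.
\item[(iv)] Let $w^l$ be the probability vector with $w^l_k\propto 1/(\|\xi_k\|D(\xi^l,\xi_k))$. Then
\[
\|\xi^l\|^2=\sum_kw^l_k\langle\xi^l,\xi_k\rangle,\qquad
\rho^l=\sum_kw^l_k\rho_k(t^*),\qquad
\frac{w^l_l}{w^j_l}\ge1+2\sum_{k\ne l}\frac{w^l_k}{w^j_k}\quad(j\ne l).
\]
\item[(v)] Let $S_l=\E_\pi[U^l(U^l)^\top]$ and $g_l=\sum_kw^l_k\,\E_\pi[\langle Y_k,e\rangle U^l]$. There are a positive definite matrix $H_l$ and a unit vector $u^l$ such that, for unit vectors $u$,
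\[
u^\top S_lu-2\langle g_l,u\rangle=(u-u^l)^\top H_l(u-u^l)+\mathrm{const}.
\]
The least eigenvalue $\theta_l$ of the quadratic form $H_l$ on $(u^l)^\perp$ is simple.
\end{itemize}
\end{lemma}

All these objects depend only on $p$ and $\eta$, and are constants of the reduction.

\subsection{Encoding of Three Graphs}
\label{sec:graphs}

Let $G_1,G_2,G_3$ be loopless multigraphs.
A \emph{node} of a graph is a vertex or an edge.
Number the nodes of each graph by distinct integers in $\{1,\dots,N\}$, where $N\ge2$.
Put $W=1/\min_{l,k}w^l_k$ and $K=\lceil100W^2\rceil$.

Each node $v$ of $G_j$ receives a center $o_v\in\R^3$ and an offset $\ell_v\in\R^3$:
\begin{align*}
o_v&=\bigl(3v,\ 3v,\ K^jN(N+v)\bigr), & \ell_v&=(1,1,-2), &&\text{for a vertex},\\
o_v&=\bigl(3v'+\tfrac v{2N},\ 3v''+\tfrac v{2N},\ K^jN(N+v)\bigr), & \ell_v&=\psi_v(1,-2,1), &&\text{for an edge with ends }v',v''.
\end{align*}
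Here, with $\bar o_v$ the sum of the coordinates of $o_v$,
\[
\Theta_{vv'}:=\frac{\bar o_v^{\,2}\,\bar o_{v'}^{\,2}}{|\bar o_v-\bar o_{v'}|},
\qquad
\psi_v:=\min\{\Theta_{vv'},2\Theta_{vv''}\}^{-1/2}.
\]
Distinct nodes of $G_j$ have $|\bar o_v-\bar o_{v'}|\ge1$.
Also $\Theta_{vv'}\ge(KN^2)^3$, so $\psi_v\le1/(10N)$.

The node $v$ contributes two \emph{graph satellites}, $v+$ and $v-$, with parameters
\[
a_{v\pm,k}:=\frac{(o_v\pm\ell_v)_k}{w^j_k}\ge1\qquad(k=1,2,3).
\]
Let $A=(a_{ik})$ be the matrix with one row for each graph satellite of the three graphs.

\subsection{The Input Embeddings and Their Median}

By Lemma~\ref{lem:core}(iii), the $4\times3$ matrix $\Pi$ with columns $\rho_k(t^*)$ has rank three.
For small $s>0$, define
\[
B:=A(\Pi^\top\Pi)^{-1}\Pi^\top,\qquad
Q:=\begin{pmatrix}(I-sB^\top B)^{1/2}\\ \sqrt s\,B\end{pmatrix}\in\R^{L\times4},\qquad
r_{ik}:=(Q\rho_k(t^*))_i .
\]
Then $Q^\top Q=I$, and $r_{ik}=\sqrt s\,a_{ik}$ for every graph satellite $i$.
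The first four rows describe four additional \emph{outer satellites}.

Let $M$ be a positive integer such that all $M\pi_b$ are integers, and put $\lambda=1/M$.
For centered $U$, radii $r\in[0,\infty)^L$ and unit vectors $u=(u_1,\dots,u_L)$, let $z(U,r,u)$ consist of $M\pi_b$ copies of each $U_b$ and the $L$ points $\sqrt M\,r_iu_i$.
We call it a \emph{block configuration}.
For a tuning vector $\tau\in\R^3$, the inputs are
\begin{equation}
\label{eq:inputs}
y_k:=z\bigl(Y_k-\E_\pi Y_k,\ Q\rho_k(t^*+\lambda\tau),\ (e,\dots,e)\bigr),\qquad k=1,2,3 .
\end{equation}

From now on, \emph{$O(\cdot)$ may hide a factor polynomial in $N$, and $O_s(\cdot)$ a factor polynomial in $N$ and $1/s$.}
``Small $s$'' means $s\le N^{-C}$, and ``small $\lambda$'' means $\lambda\le(s/N)^C$, for a sufficiently large constant $C$.
For example, $L$, $a_{ik}$ and $1/\psi_v$ are $O(1)$.

For candidate $l$, put $r^l=Q\rho^l$, so that $r^l_i=\sum_kw^l_kr_{ik}$, and put $\delta^l_{ij}=\sum_kw^l_k|r_{ik}-r_{jk}|$.
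The directions of the satellites are governed by the energy
\[
E_l(u):=\sum_i(u_i-u^l)^\top H_l(u_i-u^l)+\sum_{i<j}\bigl(\|r^l_iu_i-r^l_ju_j\|-\delta^l_{ij}\bigr)^2 .
\]
We call a number \emph{explicit} if it can be computed from the graphs and a rational $s$, to any requested number of binary digits, in time polynomial in $N$, $1/s$, the length of $s$ and that number of digits.

\begin{lemma}[Reduction to directions]
\label{lem:far}
There are algebraic constants $\chi_l>0$ and, for small $s$, explicit numbers $C_l=O_s(1)$ independent of $\tau$ and $\lambda$, with the following property. Put
\[
\Phi_l:=(J\tau)_l+C_l+\chi_l\min_uE_l(u).
\]
If $\tau=O_s(1)$ and $\lambda$ is small, then for the inputs \eqref{eq:inputs}:
\begin{itemize}
\item[(i)] for each $l$, some block configuration $z$ has $F(z)\le R_0+\lambda\Phi_l+O_s(\lambda^{5/4})$;
\item[(ii)] every block configuration $z$ with $F(z)\le R_0+\sqrt\lambda$ satisfies, for some $l$,
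\[
F(z)\ge R_0+\lambda\Phi_l-O_s(\lambda^{5/4})
\quad\text{and}\quad
d(z,y_l)\le D(\xi^l,\xi_l)+O_s(\lambda^{1/4}).
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Directions encode a maximum cut]
\label{lem:cut}
For small $s$, there are explicit numbers $C_l'=O(1)$ such that
\[
\min_uE_l(u)=C_l'-1024\,\theta_l^{-2}s^3\,\mc(G_l)+O(s^4).
\]
\end{lemma}

Since $J$ is invertible, we can choose $\tau$ to cancel all the explicit terms.
Only the maximum cuts remain, which yields the following reduction.

\begin{proposition}[The median selects a satisfiable formula]
\label{prop:select}
Fix $p\ge2$ and $\eta\in(0,1/2)$. There are $c>0$ and a deterministic polynomial-time algorithm that maps Boolean formulas $\varphi_1,\varphi_2,\varphi_3$ to a triple in $\mathcal I_{p,c}$, with $n$ at least their total length, and a rational $R^\dagger$, such that the following hold.
\begin{itemize}
\item[(a)] $R<R^\dagger-n^{-\eta}$ if some formula is satisfiable, and $R>R^\dagger+n^{-\eta}$ otherwise.
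\item[(b)] Suppose that $\varphi_l$ is the first satisfiable formula. Let $y_4\in\Med$, and let $(q_1,\dots,q_4)$ be a probability vector with $|q_k-1/3|\le n^{-\eta}$ for $k\le3$. Then every median of $\sum_{k=1}^4q_k\delta_{y_k}$ is within $\eta R$ of $y_l$. In particular, this holds for every element of $\Med$.
\item[(c)] Every configuration $z$ has $\max_{k\le3}d(z,y_k)\ge(\sqrt5/2-\eta)R$.
\end{itemize}
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Assuming $\mathrm{NP}\ne\mathrm{RP}$, we have determined how well the MCE can be located in polynomial time in the worst case: the best constant factor is the one attained by a single run.
Uniqueness of the median and fast convergence of the exact estimator do not change this.
A guarantee for an efficient method therefore needs a further assumption on the runs, or a different target, such as the unconstrained median of the distance matrices.

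The results concern the location of the median and its precise value.
Our three candidates are far apart, but their objective values differ by an inverse polynomial in $n$, so the proofs do not exclude approximation of the objective to a fixed accuracy.
The instances have repeated points and remote outliers, and we have not estimated the constant $c$.
We make no claim that $t$-SNE or UMAP produces such instances.

Two questions remain open.
The satellites need a sideways direction, so the case $p=1$ is not covered.
For deterministic algorithms and three inputs, there is a gap between the factors $\sqrt5/2$ and $3/2$.

\appendix

\section{Proofs of Theorems~\ref{thm:three} and~\ref{thm:gap}}

Both proofs use Proposition~\ref{prop:select} with $\eta=\varepsilon/8$.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Part (i) follows from Proposition~\ref{prop:select}(a), applied to three copies of one formula.

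For (ii), we use only the weaker bound $\E\,d(Z,\Med)\le(1-\varepsilon/2)R$, and only on triples produced from formulas of which at least one is satisfiable.
If $\varphi_l$ is the first such formula, then Proposition~\ref{prop:select}(b) gives
\[
\E\,d(Z,y_l)\le(1-3\varepsilon/8)R,
\qquad\text{whereas}\qquad
\max_k\E\,d(Z,y_k)\ge\E F(Z)\ge R .
\]
As $d\le\sqrt2$, repeated calls estimate all three expectations within $\varepsilon c/8$, with exponentially small failure probability.
The index with the largest estimate is then different from $l$.
We can therefore discard one of any three formulas so that, if one of them was satisfiable, a satisfiable one remains.
If none was satisfiable, any choice is harmless.

To test a formula, maintain a list of at most two partial assignments, starting from the empty assignment.
Extend each by both values of the next variable.
Apply the discarding procedure to the restricted formulas until at most two assignments remain.
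If the formula is satisfiable, then with high probability the list always contains an assignment that extends to a satisfying one.
Accept only if the final list contains a satisfying assignment.
This is an RP algorithm for satisfiability.

For (iii), parts (b) and (c) of the proposition give
\[
d(z,y_l)\le(\sqrt5/2-\varepsilon+\eta)R\le\max_kd(z,y_k)-3\varepsilon c/4 .
\]
The same procedure is now deterministic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For each triple produced from formulas of which at least one is satisfiable, choose $y^*\in\Med$ and include in $\mathcal M$ the measure
\[
\mu=\frac{1-2^{-n}}3\sum_{k=1}^3\delta_{y_k}+2^{-n}\delta_{y^*}.
\]
Since $F_\mu=(1-2^{-n})F+2^{-n}d(\cdot,y^*)$, its unique median is $y^*$, and $R(\mu)=(1-2^{-n})R\ge R/2$.

Let $q_1,\dots,q_4$ be the frequencies of the four components in a sample of size $m$.
We have $2^{-n}/3\le n^{-\eta}/4$.
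By Hoeffding's inequality, $|q_k-1/3|\le n^{-\eta}$ for all $k\le3$, except with probability at most $6\exp(-mn^{-2\eta})$.
On this event, Proposition~\ref{prop:select}(b) puts both $\hat y$ and $y^*$ within $\eta R$ of the same input.
Hence $d(\hat y,y^*)\le2\eta R\le\varepsilon R(\mu)$, which proves (i).

Suppose that an estimator as in (ii) exists and uses $m(n)$ runs.
Feed it independent uniform draws from the triple, each generated with total variation error at most $2^{-n}$.
The law of this sample is within $2m(n)2^{-n}$ of $\mu^{\otimes m(n)}$ in total variation.
For large $n$, which we ensure by padding the formulas, its output therefore satisfies $\E\,d(Z,\Med)\le(1-\varepsilon/2)R$.
The preceding proof gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:core}}

\begin{proof}
We solve a limiting problem at $\kappa=0$ and then perturb its solution.
The parameter $t$ stays in a fixed bounded set.

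\emph{Step 1: coordinates.}
Write $\xi(U,\rho)=(\zeta,\kappa\Gamma)$, where $\Gamma\in\R^3$ lists the distances between flaps and $\zeta$ contains all other entries, including $\rho$.
The four pairs $(Y_j,\rho_0)$, $0\le j\le3$, have the same $\zeta$, denoted by $\zeta_\kappa$, with limit $\zeta_0\ne0$ as $\kappa\to0$.
Their vectors $\Gamma_j$ are at mutual distance $\alpha:=18\sqrt2$.
Regarding $f_k$ as a vector in the $\rho$ coordinates, we have
\[
\xi_k(t)=(\zeta_\kappa+\kappa t_kf_k,\ \kappa\Gamma_k),\qquad f_k\perp\zeta_0 .
\]
The inputs are thus at mutual $D$-distance at most $K_0\kappa$ for a constant $K_0$, and $\min F_0\le K_0\kappa$.
Call a pair \emph{distant} if $D(\xi(U,\rho),\xi_1(t))>3K_0\kappa$.
Its distance to each input then exceeds $2\min F_0$.

For small $\kappa$, every other pair can be rescaled so that
\[
\zeta=\zeta_\kappa+\kappa h,\qquad h\perp\zeta_0,\qquad\|h\|\le K_1,
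\]
where $K_1$ is a constant that we may enlarge.
Such an $h$ prescribes $\rho$ and all distances involving an anchor.
These distances are smooth in $(\sqrt\kappa,h)$ and equal those of $Y_0$ at $\kappa=0$.
The anchors are affinely independent and no flap lies in their hyperplane.
Hence the distances determine the anchors up to isometry, and leave exactly two mirror positions for each flap.
Up to isometry there are four solutions $U_j(\sqrt\kappa,h)$, which we can take smooth with $U_j(0,h)=Y_j$.
We call them \emph{sheets}.

On sheet $j$, the vector $\kappa^{-1}(\xi/\|\xi\|-\xi_k(t)/\|\xi_k(t)\|)$ is smooth in $(\sqrt\kappa,h,t)$, including at $\kappa=0$.
To see this, integrate the derivative of $x\mapsto x/\|x\|$ along the segment from $\xi_k(t)$ to $\xi$.
Its value at $\kappa=0$ is $(h-t_kf_k,\Gamma_j-\Gamma_k)/\|\zeta_0\|$.
Consequently $3\|\zeta_0\|F_0/\kappa$ extends continuously, term by term, to $\kappa=0$, where it equals
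\[
V_j(h;t):=\sum_{k=1}^3\bigl(\|h-t_kf_k\|^2+\alpha^2\mathbf 1\{j\ne k\}\bigr)^{1/2}.
\]
The extension is smooth wherever no term vanishes.

\emph{Step 2: the limiting problem.}
Take $t=(\beta,\beta,\beta)$.
We have $V_0\ge3\alpha$.
For $\{l,j,k\}=\{1,2,3\}$, the function $V_l$ is strictly convex and coercive.
Let $h_l$ be its minimizer and $V^*$ its minimum, which does not depend on $l$.
At $h=\beta f_l$, the sum of its two smooth terms has gradient
\[
\frac{\beta(2f_l-f_j-f_k)}{\sqrt{\alpha^2+2\beta^2}} .
\]
This vector has norm $1$ for $\beta=\alpha/2$, and norm greater than $1$ for $\beta>\alpha/2$.
Thus $h_l=\beta f_l$ in the first case and $h_l\ne\beta f_l$ in the second.
In the second case, $h_l$ lies in the convex hull of the points $\beta f_1,\beta f_2,\beta f_3$ and is symmetric in $j,k$.
So $h_l-\beta f_l$ is a positive multiple of $f_j+f_k-2f_l$.
The Hessian at $h_l$ is positive definite.

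Let $\beta\downarrow\alpha/2$.
By uniqueness of the minimizer, $\|h_l-\beta f_l\|\to0$, and we obtain the following.
\begin{itemize}
\item $V^*\to\sqrt6\,\alpha<3\alpha$.
\item The matrix $(\partial_{t_k}V_l(h_l;t))_{l,k}$ tends to the invertible matrix $(I+\mathbf 1\mathbf 1^\top)/\sqrt6$.
\item The normalized reciprocals of the three terms of $V_l(h_l;t)$ are $1-2w$ at index $l$ and $w$ at the other indices, where $0<w\to0$.
\item On every sheet, the mean square of the three terms is at least $(2\alpha^2+2\beta^2)/3$. The ratio of this bound to $(V^*/3)^2$ tends to $5/4$.
\end{itemize}
Fix a rational $\beta>\alpha/2$ so close to $\alpha/2$ that $V^*<3\alpha$, the matrix is invertible, $w<1/10$, and the limiting versions of both inequalities in (ii) hold with a positive margin.

\emph{Step 3: positive $\kappa$.}
Uniform convergence and the implicit function theorem show that, for $(\sqrt\kappa,t)$ near $(0,\beta,\beta,\beta)$, the rescaled objective has a unique minimizer on each sheet $l\ge1$.
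This minimizer has a positive definite Hessian and depends smoothly on the parameters.
Since it is stationary in $h$, the derivative of the minimum value in $t$ is the partial derivative of the objective.
The three minimum values therefore have an invertible Jacobian in $t$.
A second application of the implicit function theorem gives $t^*=t^*(\kappa)\to(\beta,\beta,\beta)$ at which all three equal $V^*$.
Put $R_0=\kappa V^*/(3\|\zeta_0\|)$.

Let $(U^l,\rho^l)$ be the three minimizers, centered and rescaled to satisfy the first identity in (iv).
The weights $w^l$ do not depend on this rescaling.
The scale factor tends to $1$, and $U^l\to Y_l$, as $\kappa\to0$.
Parts (ii) and (iii) follow from Step~2 for small $\kappa$.

For fixed $\kappa$, the positive definite Hessians give (i) near the minimizers, because the parametrization by $h$ is Lipschitz.
On the rest of the sheets, and on distant pairs, $F_0-R_0$ is bounded below by a positive constant.
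There we choose a centered representative with $\|\xi\|^2=\E_\pi\|U\|^2+\|\rho\|^2=1$.
These representatives form a bounded set, so (i) follows after decreasing $c_0$.

We take $\kappa$ rational.
Then $t^*$ and the three minimizing values of $h$ form an isolated solution of a semialgebraic system with algebraic coefficients, so they are algebraic.
The same follows for $R_0$, $J$ and the quantities defined from them below.

\emph{Step 4: the weights.}
We can write $F_0=\Psi(\|\xi\|^2,(\langle\xi,\xi_k\rangle)_k,(\|\xi_k\|^2)_k)$, where
\[
\Psi(\mathsf a,\mathsf b,\mathsf c):=\frac13\sum_k\Bigl(2-\frac{2\mathsf b_k}{\sqrt{\mathsf a\mathsf c_k}}\Bigr)^{1/2}.
\]
At $\xi=\xi^l$, differentiation and the first identity in (iv) give, for a constant $\chi_l>0$,
\begin{equation}
\label{eq:psi}
\partial_{\mathsf b_k}\Psi=-2\chi_lw^l_k,\qquad
\partial_{\mathsf a}\Psi=\chi_l\sum_kw^l_k\frac{\mathsf b_k}{\mathsf a}=\chi_l .
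\end{equation}
Stationarity in $\rho$ is then the second identity in (iv).
As $\kappa\to0$, the left side of the inequality in (iv) tends to $(1-2w)/w>8$, and its right side tends to $3+2w/(1-2w)<4$.
This proves (iv).

\emph{Step 5: the potential on the sphere.}
As $\kappa\to0$, we have $S_l\to S_0$, whose kernel is spanned by $e$.
Only flaps contribute to $g_l$.
Thus $g_l/\kappa$ converges to a vector whose inner product with $e$ is at least $(1-4w)\sum_k\langle P_k,e\rangle^2>0$.
For small $\kappa$, the vector $g_l$ is therefore not orthogonal to the bottom eigenvector of $S_l$.

We now use the standard trust region argument \citep{more}.
As $\nu$ increases over the range where $S_l+\nu I$ is positive definite, $\|(S_l+\nu I)^{-1}g_l\|$ decreases from $\infty$ to $0$.
Choose $\nu$ where it equals $1$, and put $H_l=S_l+\nu I$ and $u^l=H_l^{-1}g_l$.
Expanding the square gives the identity in (v).

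In particular, $u^l$ minimizes the left side of that identity, so $(u^l)^\top S_lu^l\le e^\top S_le+4\|g_l\|\to0$.
Hence $u^l$ approaches $\{e,-e\}$.
The eigenvalues of the form $S_l$ on $(u^l)^\perp$ then approach the positive eigenvalues of $S_0$, so they are distinct for small $\kappa$.
Adding $\nu I$ preserves this property.
\end{proof}

\section{Proof of Lemma~\ref{lem:far}}

\begin{proof}
We first transfer Lemma~\ref{lem:core} to $L$ radii.
To $r\in\R^L$ associate $\rho=(Q^\top r,\|r-QQ^\top r\|)\in\R^5$.
This map commutes with positive rescaling, and $\|\rho-\rho'\|=\|r-Q\rho'\|$ for every $\rho'\in\R^4$.
The statements about $F_0$ and $D$ in Lemma~\ref{lem:core} therefore hold for pairs $(U,r)$, with the same constants, once $\rho_k(t)$ and $\rho^l$ are replaced by their images under $Q$.
We keep the notation $F_0$, $\xi_k$, $\xi^l$.

\emph{A global estimate.}
For $z=z(U,r,u)$, let $x(z)$ be $M^{-1}$ times the vector of distances between unordered pairs of points.
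Then $d(z,z')=D(x(z),x(z'))$.
Form $x^0(z)$ by replacing each distance from the core to satellite $i$ by $\sqrt M\,r_i$, and each distance between satellites by $0$.
Then $\langle x^0(z),x^0(z')\rangle=\langle\xi(U,r),\xi(U',r')\rangle$, and
\[
\|x(z)-x^0(z)\|^2\le\lambda L\,\E_\pi\|U\|^2+\lambda\sum_{i<j}(r_i+r_j)^2\le2L\lambda\,\|\xi(U,r)\|^2 .
\]
Since $\tau=O_s(1)$, it follows that, uniformly over block configurations,
\begin{equation}
\label{eq:global}
d(z,y_k)=D(\xi(U,r),\xi_k)+O_s(\sqrt\lambda).
\end{equation}

\emph{A local expansion.}
Suppose that $(U,r)$ is bounded and all $r_i\ge\sqrt s/2$.
This holds for the inputs, and for every pair within $\sqrt s/2$ of $(U^l,r^l)$.
Taylor's formula gives
\[
\|r_iu_i-\sqrt\lambda\,U_b\|
=r_i-\sqrt\lambda\,\langle U_b,u_i\rangle+\lambda\frac{\|U_b\|^2-\langle U_b,u_i\rangle^2}{2r_i}+O_s(\lambda^{3/2}).
\]
Multiply two such expansions and average over $b$.
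The terms of order $\sqrt\lambda$ vanish because the cores are centered.
Thus
\[
\langle x(z),x(z')\rangle=\langle\xi(U,r),\xi(U',r')\rangle+\lambda\Lambda(z,z')+O_s(\lambda^{3/2}),
\]
where
\begin{align*}
\Lambda(z,z'):={}&\sum_i\E_\pi\Bigl[\langle U,u_i\rangle\langle U',u_i'\rangle
+\frac{r_i'}{2r_i}\bigl(\|U\|^2-\langle U,u_i\rangle^2\bigr)
+\frac{r_i}{2r_i'}\bigl(\|U'\|^2-\langle U',u_i'\rangle^2\bigr)\Bigr]\\
&+\sum_{i<j}\|r_iu_i-r_ju_j\|\,\|r_i'u_i'-r_j'u_j'\| .
\end{align*}

The objective $F(z)$ is $\Psi$ evaluated at the corresponding inner products of $x(z)$ and the $x(y_k)$.
By Lemma~\ref{lem:core}(ii), $\Psi$ is smooth in a fixed neighborhood of its argument at $\xi^l$.
Let $y_k^0$ denote the input with $\tau=0$.
For $(U,r)$ within $\sqrt s/2$ of $(U^l,r^l)$, and for all $u$, we obtain
\begin{equation}
\label{eq:local}
F(z)=F_0(U,r;t^*)+\lambda F_1(U,r,u)+O_s(\lambda^{3/2}),
\end{equation}
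with
\[
F_1:=\langle\nabla_tF_0,\tau\rangle+\partial_{\mathsf a}\Psi\cdot\Lambda(z,z)
+\sum_k\partial_{\mathsf b_k}\Psi\cdot\Lambda(z,y_k^0)+\sum_k\partial_{\mathsf c_k}\Psi\cdot\Lambda(y_k^0,y_k^0).
\]
The derivatives are taken at $(U,r;t^*)$.
In this neighborhood $F_1$ is $O_s(1)$-Lipschitz in $(U,r)$, uniformly in $u$.

At $(U,r)=(U^l,r^l)$, equation \eqref{eq:psi} shows that $F_1$ depends on $u$ only through $\chi_l\{\Lambda(z,z)-2\sum_kw^l_k\Lambda(z,y_k^0)\}$.
The first sum in $\Lambda(z,z)$ equals $L\,\E_\pi\|U^l\|^2$.
Since $\sum_kw^l_kr_{ik}=r^l_i$, the expression in braces equals, up to terms independent of $u$,
\[
\sum_i\bigl(u_i^\top S_lu_i-2\langle g_l,u_i\rangle\bigr)+\sum_{i<j}\bigl(\|r^l_iu_i-r^l_ju_j\|-\delta^l_{ij}\bigr)^2 .
\]
By Lemma~\ref{lem:core}(v),
\begin{equation}
\label{eq:F1}
F_1(U^l,r^l,u)=(J\tau)_l+C_l+\chi_lE_l(u).
\end{equation}
The number $C_l$ is found by evaluating this identity at $\tau=0$ and $u=(e,\dots,e)$.
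The resulting formula uses fixed algebraic numbers, arithmetic, absolute values, square roots, and the square root of a $4\times4$ matrix close to $I$.
All denominators have reciprocal $O_s(1)$.
Hence $C_l$ is explicit and is $O_s(1)$.

\emph{Conclusion.}
For (i), use \eqref{eq:local} and \eqref{eq:F1} at $(U^l,r^l)$, with $u$ minimizing $E_l$.

For (ii), equation \eqref{eq:global} gives $F_0(U,r;t^*)\le R_0+O_s(\sqrt\lambda)$.
By Lemma~\ref{lem:core}(i), after applying an orthogonal map and a rescaling to all of $z$, the pair $(U,r)$ is within $O_s(\lambda^{1/4})$ of some $(U^l,r^l)$.
The bound on $d(z,y_l)$ follows from \eqref{eq:global}.
The bound on $F(z)$ follows from \eqref{eq:local}, the inequality $F_0\ge R_0$, the Lipschitz bound on $F_1$, and \eqref{eq:F1}.
\end{proof}

\section{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
Fix $l$, and abbreviate $H=H_l$ and $\theta=\theta_l$.
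For graph satellites put
\[
\bar a_i=\sum_kw^l_ka_{ik},\qquad\Delta_{ij}=\sum_kw^l_k|a_{ik}-a_{jk}|,
\]
so that $r^l_i=\sqrt s\,\bar a_i$ and $\delta^l_{ij}=\sqrt s\,\Delta_{ij}$.

\emph{Step 1: which radii coincide.}
For a node $v$ of $G_j$ we have $\bar a_{v\pm}=\langle\omega,o_v\pm\ell_v\rangle$, where $\omega_k=w^l_k/w^j_k\in[1/W,W]$.
The first two coordinates of $o_v\pm\ell_v$ lie in $[2,4N]$.
Hence $\bar a_{v\pm}\in[K^jN^2/W,\,4WK^jN^2]$, and these ranges are at distance at least $1$ for different $j$.
For different nodes of one graph, the values differ by at least $(KN-4)/W-8NW\ge1$.

Now consider the two satellites of one node, and put $\psi_v=1$ for vertices.
If $j\ne l$, then Lemma~\ref{lem:core}(iv) gives
\[
|\bar a_{v+}-\bar a_{v-}|=2|\langle\omega,\ell_v\rangle|\ge2\psi_v\Bigl(\omega_l-2\sum_{k\ne l}\omega_k\Bigr)\ge2\psi_v .
\]
If $j=l$, then $\omega=(1,1,1)$, so $\bar a_{v+}=\bar a_{v-}=\bar o_v$ and $\Delta_{v+,v-}=8\psi_v$.
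Call these last pairs \emph{tied}.
Every other pair of graph satellites is \emph{untied} and satisfies $1/|\bar a_i-\bar a_j|=O(1)$.

\emph{Step 2: expansion in $s$.}
We use the identity
\[
\|r_iu_i-r_ju_j\|^2=(r_i-r_j)^2+r_ir_j\|u_i-u_j\|^2 .
\]
In each input the outer radii are within $1/10+O(s)$ of $1,2,3,4$, and the other radii are $O(\sqrt s)$.
A pair containing an outer satellite thus has the same order in all inputs, and $\delta^l_{ij}=|r^l_i-r^l_j|\ge1/2$.
Its term in $E_l$ is nonnegative and is $O(\|u_i-u_j\|^4)$.
The terms for two graph satellites are $O(s)$-Lipschitz in $u$.
As $H$ is positive definite, comparison with $u=(u^l,\dots,u^l)$ shows that every minimizer has $\|u_i-u^l\|=O(s)$ for all $i$.

We may therefore write
\[
u_i=\sqrt{1-s^2\|x_i\|^2}\;u^l+sx_i,\qquad x_i\perp u^l,\qquad x_i=O(1).
\]
Then $\|u_i-u_j\|=s\|x_i-x_j\|(1+O(s^2))$.
Uniformly on any ball of radius polynomial in $N$, Taylor's formula gives
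\[
E_l(u)=sE^{(1)}+s^2E^{(2)}(x)+s^3E^{(3)}(x)+O(s^4).
\]
Here $E^{(1)}=\sum_{i<j}(|\bar a_i-\bar a_j|-\Delta_{ij})^2$, summed over graph satellites, and, with $v$ ranging over the nodes of $G_l$,
\begin{align*}
E^{(2)}(x)={}&\sum_ix_i^\top Hx_i-16\sum_v\psi_v\bar o_v\|x_{v+}-x_{v-}\|,\\
E^{(3)}(x)={}&-\sum_i\|x_i\|^2x_i^\top Hu^l+\sum_v\bar o_v^{\,2}\|x_{v+}-x_{v-}\|^2
+\sum_{\{i,j\}\ \mathrm{untied}}\bar a_i\bar a_j\Bigl(1-\frac{\Delta_{ij}}{|\bar a_i-\bar a_j|}\Bigr)\|x_i-x_j\|^2 .
\end{align*}

\emph{Step 3: each tied pair has two states.}
Write $x_{v\pm}=\bar x\pm h$ and $b_v=8\psi_v\bar o_v/\theta$.
The pair contributes
\[
2\bar x^\top H\bar x+2\bigl(h^\top Hh-\theta\|h\|^2\bigr)+2\theta(\|h\|-b_v)^2-2\theta b_v^2
\]
to $E^{(2)}$.
Let $x^\circ$ be a unit eigenvector for $\theta$ in $(u^l)^\perp$, and let $h^\perp$ be the component of $h$ orthogonal to $x^\circ$.
Since $\theta$ is simple, the second term is at least a positive constant times $\|h^\perp\|^2$.
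Moreover, the distance from $h$ to $\{\pm b_vx^\circ\}$ is at most $2\|h^\perp\|+|\|h\|-b_v|$.

The minimizers of $E^{(2)}$ are therefore the points $x^\sigma$, indexed by signs $\sigma_v\in\{\pm1\}$, given by
\[
x^\sigma_{v\pm}=\pm\sigma_vb_vx^\circ\quad\text{for nodes of }G_l,\qquad x^\sigma_i=0\quad\text{otherwise}.
\]
If $\varrho$ is the distance from $x$ to this set, then $E^{(2)}(x)\ge\min E^{(2)}+c_1\varrho^2$ for a constant $c_1>0$.
The polynomial $E^{(3)}$ is $O(1)$-Lipschitz on a ball containing all $x^\sigma$ and all minimizers of $E_l$.
As $c_1s^2\varrho^2-O(s^3)\varrho\ge-O(s^4)$, we conclude that
\begin{equation}
\label{eq:spins}
\min_uE_l(u)=sE^{(1)}-2\theta s^2\sum_vb_v^2+s^3\min_\sigma E^{(3)}(x^\sigma)+O(s^4).
\end{equation}

\emph{Step 4: interactions between the states.}
At $x^\sigma$, the first sum in $E^{(3)}$ cancels within each tied pair, and the second does not depend on $\sigma$.
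In the third, only inner products $\langle x_i,x_j\rangle$ between distinct nodes of $G_l$ depend on $\sigma$.
Two such nodes $v,v'$ contribute
\begin{equation}
\label{eq:coupling}
\frac{128}{\theta^2}\,\sigma_v\sigma_{v'}\psi_v\psi_{v'}\Theta_{vv'}
\sum_{k=1}^3\ \sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\,\bigl|(o_v+\epsilon\ell_v)_k-(o_{v'}+\epsilon'\ell_{v'})_k\bigr| .
\end{equation}
In coordinate $k$, associate with $v$ the interval with endpoints $(o_v\pm\ell_v)_k$.
The inner sum in \eqref{eq:coupling} is $0$ if the two intervals are disjoint.
It equals $-4(\ell_v)_k$ if the interval of $v$ lies inside that of $v'$ and $(\ell_{v'})_k>0$.

In the third coordinate all intervals are disjoint.
In the first two coordinates, vertices have disjoint intervals $[3v-1,3v+1]$.
The intervals of edges have half-length at most $1/(5N)$ and centers at least $1/(2N)$ apart, so they too are disjoint from each other.
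An edge $v$ with ends $v',v''$ lies inside $v'$ in the first coordinate and inside $v''$ in the second.
It meets no other interval.
Hence, up to an explicit term independent of $\sigma$,
\[
E^{(3)}(x^\sigma)=-\frac{512}{\theta^2}\sum_{\text{edges }v}\sigma_v\bigl(I_v'\sigma_{v'}-I_v''\sigma_{v''}\bigr),
\qquad I_v'=\psi_v^2\Theta_{vv'},\quad I_v''=2\psi_v^2\Theta_{vv''}.
\]
Our choice of $\psi_v$ makes $\min\{I_v',I_v''\}=1$, so
\[
\max_{\sigma_v}\sigma_v\bigl(I_v'\sigma_{v'}-I_v''\sigma_{v''}\bigr)=|I_v'-I_v''|+2\cdot\mathbf 1\{\sigma_{v'}\ne\sigma_{v''}\}.
\]
Optimizing the signs of the vertices shows that $\min_\sigma E^{(3)}(x^\sigma)$ is an explicit number of size $O(1)$ minus $1024\,\theta^{-2}\mc(G_l)$.
Substitution in \eqref{eq:spins} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:select}}

We need one more lemma, which justifies the restriction to block configurations.

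\begin{lemma}
\label{lem:twins}
Suppose that rows $i$ and $j$ coincide in every atom of a finitely supported measure $\mu=\sum_kq_k\delta_{y_k}$.
Then they coincide in every median of $\mu$, and in every minimizer of $\sum_kq_kd(\cdot,y_k)^2$.
\end{lemma}

\begin{proof}
Write $\hat X(z)=X(z)/\|X(z)\|$, and let $z$ be a median.
We may assume that every $d_k:=d(z,y_k)$ is positive, since otherwise the claim is immediate.
For every configuration $z'$,
\[
d(z',y_k)\le\frac{d_k}2+\frac{1-\langle\hat X(z'),\hat X(y_k)\rangle}{d_k},
\]
with equality at $z'=z$.
Thus $z$ maximizes $\langle\hat X(\cdot),\bar X\rangle$, where $\bar X=\sum_kq_k\hat X(y_k)/d_k$.
A minimizer of the squared distances has the same property with $\bar X=\sum_kq_k\hat X(y_k)$.

In either case, a positive multiple of $z$ minimizes $\|X(z')-\bar X\|^2$ over all $z'\in\R^{n\times p}$.
Rescale $z$ accordingly.
Rows $i$ and $j$ of $\bar X$ agree, and $\bar X_{ij}=0$.
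Consider moving $z_i$ onto $z_j$, or $z_j$ onto $z_i$.
The average of the two resulting values is $\|X(z)-\bar X\|^2-2\|z_i-z_j\|^2$.
Minimality forces $z_i=z_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Apply Lemma~\ref{lem:core} with $\eta/2$ in place of $\eta$.

\emph{From formulas to graphs.}
Not-all-equal satisfiability with three literals per clause is NP-complete \citep{schaefer}.
Convert $\varphi_l$ to an instance of this problem, and form the usual graph $G_l$.
It has a vertex for each literal, an edge between complementary literals, and a triangle on each clause, with parallel edges kept and loops deleted.
Let $T_l$ be the number of variables plus twice the number of clauses.
Then $\mc(G_l)\le T_l$, with equality exactly when $\varphi_l$ is satisfiable.
Let $N$ be the maximum of the numbers of nodes, the total length of the formulas, and a sufficiently large constant.

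\emph{Choice of parameters.}
Put $\gamma_l=1024\chi_l\theta_l^{-2}s^3$ and $\gamma=\frac14\min_l\gamma_l$.
Define $\tau$ by the invertible linear system
\[
(J\tau)_l=-C_l-\chi_lC_l'+\gamma_lT_l+l\gamma,\qquad l=1,2,3 .
\]
Then $\tau=O_s(1)$, and $\tau$ does not depend on $\lambda$.
By Lemma~\ref{lem:cut},
\[
\Phi_l=\gamma\,\Xi_l+O(s^4),\qquad\Xi_l:=l+\frac{\gamma_l}{\gamma}\bigl(T_l-\mc(G_l)\bigr).
\]
We have $\Xi_l=l$ if $\varphi_l$ is satisfiable, and $\Xi_l\ge5$ otherwise.
The reduction takes the following steps in order.
\begin{enumerate}
\item Choose a small $s$, an inverse power of $N$, such that the error $O(s^4)$ is at most $\gamma/100$.
\item Choose $M$, polynomial in $N$, such that $\lambda$ is small, $6\lambda\gamma\le\sqrt\lambda$, the errors $O_s(\lambda^{5/4})$ in Lemma~\ref{lem:far} are at most $\lambda\gamma/100$, and the other errors in that lemma and in \eqref{eq:global} are at most $1/N$.
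\item Round the coordinates in \eqref{eq:inputs} to a grid of inverse polynomial mesh, treating copies alike, so that each input moves by at most $\lambda\gamma/100$ in $d$. Then clear the common denominator.
\item Repeat every point the same polynomial number of times, so that the final number $n$ of points exceeds $N$ and all absolute values of coordinates, and $n^{-\eta}\le\lambda\gamma/100$.
\end{enumerate}
All steps take polynomial time, because $C_l$ and $C_l'$ are explicit and the constants of the core are algebraic.
Uniform repetition of points does not change $d$, and we extend the term block configuration to the repeated configurations.
By Lemma~\ref{lem:twins}, every element of $\Med$ is a block configuration up to translation.
A second application of that lemma gives the same for every median in (b).

Below, $o(1)$ refers to $N\to\infty$, uniformly over the formulas.
For the final inputs, Lemma~\ref{lem:far} gives
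\begin{equation}
\label{eq:upper}
R\le R_0+(\Xi_l+0.1)\lambda\gamma\qquad\text{for each }l .
\end{equation}
It also shows that every block configuration with $F(z)\le R_0+5\lambda\gamma$ satisfies, for some $j$,
\begin{equation}
\label{eq:lower}
F(z)\ge R_0+(\Xi_j-0.1)\lambda\gamma
\qquad\text{and}\qquad
d(z,y_j)\le\eta R_0/2+o(1)\le\eta R_0 .
\end{equation}
In particular $R_0\le R\le R_0+o(1)$, so the triple lies in $\mathcal I_{p,c}$ with $c=R_0$.

\emph{Part (a).}
If some formula is satisfiable, then $R\le R_0+3.1\lambda\gamma$.
Otherwise $R\ge R_0+4.9\lambda\gamma$.
Take a rational $R^\dagger$ within $\lambda\gamma/10$ of $R_0+4\lambda\gamma$.

\emph{Part (b).}
The measure $\sum_kq_k\delta_{y_k}$ is within $3n^{-\eta}$ of the uniform measure on the triple in total variation.
Its objective therefore differs from $F$ by at most $3\sqrt2\,n^{-\eta}$ everywhere.
By \eqref{eq:upper}, each of its medians $z$ satisfies
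\[
F(z)\le R+9n^{-\eta}\le R_0+(l+0.2)\lambda\gamma .
\]
Since $\varphi_l$ is the first satisfiable formula, $\Xi_j\ge l+1$ for all $j\ne l$.
The index in \eqref{eq:lower} must then be $l$, and $d(z,y_l)\le\eta R$.

\emph{Part (c).}
By Lemma~\ref{lem:twins}, the sum $\sum_{k\le3}d(\cdot,y_k)^2$ is minimized by a block configuration.
Equation \eqref{eq:global} and Lemma~\ref{lem:core}(ii) therefore give, for every configuration $z$,
\[
\max_{k\le3}d(z,y_k)\ge\Bigl(\frac13\sum_{k\le3}d(z,y_k)^2\Bigr)^{1/2}
\ge\Bigl(\frac{\sqrt5}2-\frac\eta2\Bigr)R_0-o(1)\ge\Bigl(\frac{\sqrt5}2-\eta\Bigr)R .
\qedhere
\]
\end{proof}

\end{document}
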